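# On Blind Control of Continuum Swarms: The Minimum Order for Locally Stabilizing a Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed controllers for continuum swarms can be modeled as differential operators acting on the swarm density and a target density. We ask what is possible when agents cannot sense the target. We call a controller *blind* if it is a smooth function of finitely many derivatives of the swarm density alone and is equivariant under translations, rotations, and reflections. We work on a flat torus and require local exponential stability up to translation, in all sufficiently high Sobolev norms, with the swarm coming to rest. In every dimension $n\ge2$, the minimum order of such a controller is exactly three for an open and dense set of smooth positive targets. Every positive real-analytic target can be stabilized at some finite order. No single order serves all of them, and some smooth targets cannot be stabilized at any order.

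**Index Terms.** Distributed control, distributed-parameter systems, equivariance, formation control, multi-agent systems.

## I. Introduction

Large robotic swarms may have to hold a formation where no positioning signal is available. When the agents are numerous, it is convenient to describe the swarm by a density $\rho$ and the formation by a target density $\mu$.

Emerick, Chhatoi, and Bamieh [1] model a distributed controller in this setting as a differential operator in $\rho$ and $\mu$, and ask for the least order that achieves a given behavior. They single out controllers equivariant under translations and rotations, because these need no external frame. They show that such controllers are trivial at order 0. At order 1, the error-gradient law $-\rho^{-1}\nabla(\rho-\mu)$ of [2] is equivariant and, under a positivity condition, stabilizing.

That law still reads $\mu$ at the agent's location. This is reasonable when $\mu$ is a physical field. When $\mu$ is a designer's blueprint, evaluating $\nabla\mu(x)$ requires the agent's position and heading, which is the information equivariance was meant to make unnecessary. We therefore ask: *can a memoryless swarm stabilize a prescribed formation by sensing only its own density, and what order does this require?*

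The closest earlier work concerns finitely many agents. Distance-based control locally stabilizes infinitesimally rigid formations up to rigid motion [3], using labeled agents with individual set points. Other schemes use communication to build coordinates [4] or to estimate moments of the swarm [5], and [8] designs pair potentials with prescribed ground states. The idea that local data determine a shape up to congruence underlies differential signatures [6] and the local theorem for crystals [7], and we borrow it. For scalar homogeneous reaction-diffusion equations on convex domains with no-flux boundaries, stable equilibria are constant [9], [10]. We know of no earlier result that makes a generic density a stable equilibrium of a homogeneous, isotropic, scalar local equation.

Our contributions are 1) a blind controller for every real-analytic target, 2) a blind controller of order three for generic targets when $n\ge2$, and 3) lower bounds showing that order two generically fails and that no order suffices for all targets. All stability statements are local and are made on the torus. Our dimension counts follow the style of [11], and the order-two obstruction uses an instability mechanism known for dispersive equations [12], [13].

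Section II sets up the problem. Section III treats analytic targets, Section IV constructs controllers of order three, and Section V gives the lower bounds. Section VI concludes. Complete proofs are in the appendix.

## II. Problem Formulation and Description of Model

### A. Problem Formulation

The swarm lives on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, and we identify functions on $\mathbb T^n$ with periodic functions. A *target* is a smooth, strictly positive probability density. Under a feedback $\mathcal K$, the density obeys
$$\partial_t\rho_t=-\nabla\cdot\big(\rho_t\,\mathcal K(\rho_t)\big).\tag{1}$$
Let $J^m$ be the space of polynomials in $z\in\mathbb R^n$ of degree at most $m$, with an $O(n)$-invariant inner product. The jet $\mathcal J_mf(x)\in J^m$ is the Taylor polynomial of $z\mapsto f(x+z)$. We write $\|\cdot\|_s$ for the $H^s$ norm.

**Definition 1 (Blind Controller).** A *blind controller of order $m$* has the form $\mathcal K(\rho)(x)=k(\mathcal J_m\rho(x))$, where $k$ is smooth on $\{P\in J^m:P(0)>0\}$ and
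$$k(P\circ R^{-1})=R\,k(P)\qquad\text{for all }R\in O(n).\tag{2}$$

The designer may use $\mu$ in choosing $k$. The agents then run the same rule, each in an arbitrary orthonormal frame of its own.

**Definition 2 (Formation Stability).** A blind controller *stabilizes the formation $\mu$* if, for every sufficiently large integer $s$, there are $\delta,C,\gamma>0$ with the following property. Each smooth probability density $\rho_0$ with $\varepsilon:=\|\rho_0-\mu\|_s<\delta$ has a global positive classical solution of (1), and for some shift $\zeta$ with $|\zeta|\le C\varepsilon$,
$$\|\rho_t-\mu(\cdot-\zeta)\|_s+\|\mathcal K(\rho_t)\|_{L^\infty}\le Ce^{-\gamma t}\varepsilon\qquad(t\ge0).\tag{3}$$

**Problem 3 (Blind Formation Control).** Determine $\operatorname{ord}(\mu)$, the least order of a blind controller that stabilizes the formation $\mu$. If there is none, set $\operatorname{ord}(\mu)=\infty$.

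### B. Metrics and Stability

Estimate (3) gives exponential convergence in the Wasserstein distance $W_2$, and finite control effort in the sense of [1]. It also forces $\mathcal K(\mu)=0$.

The shift cannot be removed, since every translate of $\mu$ is then an equilibrium. Nor can a nonuniform formation be globally attractive: by (2), the uniform density is an equilibrium of every blind controller.

### C. Rigid Motions and Linearized Dynamics

Let $\varphi(P)=P(0)k(P)$ be the flux. If $\mathcal K(\mu)=0$, the linearization of (1) at $\mu$ is
$$\partial_tu=Lu:=-\nabla\cdot Bu,\qquad Bu(x)=B_x\mathcal J_mu(x),\qquad B_x=D\varphi(\mathcal J_m\mu(x)).\tag{4}$$

A *Killing field* is a vector field $X(y)=a+\omega y$ with $\omega$ skew. These fields form a space of dimension $N=n(n+1)/2$. Write $X\mu=X\cdot\nabla\mu$, a function on $\mathbb R^n$, and set
$$V=\{X\mu\},\qquad V_0=\{a\cdot\nabla\mu:a\in\mathbb R^n\},\qquad T_x=\{\mathcal J_mv(x):v\in V\}.$$
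The periodic elements of $V$ are exactly those of $V_0$, because periodicity of $X\mu$ gives $(\omega e_i)\cdot\nabla\mu\equiv0$ for all $i$.

An agent in a perfect formation observes a jet in the *signature*
$$\Sigma_m=\{\mathcal J_m\mu(x)\circ R^{-1}:x\in\mathbb T^n,\ R\in O(n)\}.$$
The flux vanishes on $\Sigma_m$, so
$$B_xT_x=0\qquad\text{for every }x.\tag{5}$$
Thus no agent reacts to a perturbation that looks locally like a rigid motion.

## III. Example: Jet-Distance Controller

The error-gradient law descends the energy $\frac12\int(\rho-\mu)^2$. A blind substitute measures how far each observed jet is from the signature. Let $\Psi$ be a smooth $O(n)$-invariant function on $J^{d+1}$ which equals $\frac12\operatorname{dist}^2(\cdot,\Sigma_{d+1})$ near $\Sigma_{d+1}$, and put
$$\mathcal E(\rho)=\int\Psi(\mathcal J_{d+1}\rho)\,dx,\qquad \mathcal K(\rho)=-\frac1\rho\nabla\frac{\delta\mathcal E}{\delta\rho}.\tag{6}$$

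**Proposition 4.** Let $n\ge1$ and let $\mu$ be a real-analytic target. For some $d$, such a function $\Psi$ exists, and (6) is a blind controller of order $2d+3$ which stabilizes the formation $\mu$.

*Sketch of Proof.* By analyticity, a finite jet determines an agent's position and frame up to symmetries of $\mu$. The Hessian of $\mathcal E$ is then elliptic with kernel $V_0$. See Appendix B. ∎

The target may have any symmetry group, so stripes and crystals are included.

## IV. Controllers of Order Three

For most targets the order can be reduced to three, whatever the dimension $n\ge2$ and however complicated the formation.

**Theorem 5.** Let $n\ge2$. There is a set of targets, open and dense in the $C^\infty$ topology, each of which is stabilized by a blind controller of order 3.

*Sketch of Proof.* Generically, the 3-jet determines position and frame. Hence every third-order $B$ satisfying (5) is the linearization of a blind controller.

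We first choose such a $B'$ with $\nabla\cdot B'$ strongly elliptic. This damps high frequencies but may leave unstable modes. We then add a high-gain term $-\kappa E^*E$ to the dynamics, where $Eu$ measures the failure of $(\nabla u,\nabla^2u)$ to agree with a rigid motion. This term conserves mass and also has a third-order flux.

Although $E$ need not be elliptic everywhere, its kernel generically consists of constants and translations. This is a continuum analogue of infinitesimal rigidity, and it makes a large gain stabilizing. See Appendix C. ∎

In particular, a generic periodic pattern is a steady state, exponentially stable up to translation, of some homogeneous and isotropic fourth-order parabolic conservation law.

## V. Fundamental Limitations of Blind Controllers

### A. Orders at Most Two

**Definition 6 (Typical Critical Point).** A critical point of $\mu$ is *typical* if the Hessian there has distinct nonzero eigenvalues and, in orthonormal coordinates diagonalizing it, the matrix $\Gamma_{lj}=\partial_j\partial_l^2\mu$ has an inverse with no zero entry.

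**Theorem 7.** Let $n\ge1$. If $\mu$ has two typical critical points, then no blind controller of order at most 2 stabilizes the formation $\mu$.

*Sketch of Proof.* At a critical point the 2-jet has $n$ mirror symmetries, which force the linearized flux to degenerate. If its leading degenerate term is nonzero, wave packets are amplified without bound. If that term is zero, the critical point cannot move in the linearized dynamics, so two critical points that are displaced differently never realign. See Appendix D. ∎

No parabolicity is assumed here. Dispersive and degenerate closed loops are excluded as well.

**Corollary 8.** If $n\ge2$, then $\operatorname{ord}(\mu)=3$ for an open and dense set of targets.

### B. No Order Serves Every Target

**Proposition 9.** Let $n\ge1$. For every $m$, some trigonometric polynomial target satisfies $m<\operatorname{ord}(\mu)<\infty$. Some smooth target satisfies $\operatorname{ord}(\mu)=\infty$.

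*Sketch of Proof.* We build a target with many points that have the same $m$-jet but different surroundings. A flux that vanishes near all of them must have zero derivative at their common jet. See Appendix D. ∎

## VI. Conclusion

A continuum swarm can locally stabilize a periodic formation without sensing the target and without memory or a shared frame. For generic formations in dimension at least two, three derivatives of its own density are necessary and sufficient.

We have not estimated the basin of attraction, treated domains with walls, or decided whether order three generically suffices when $n=1$. Theorem 7 also uses reflections, so it leaves open whether agents with a common handedness can succeed at order two.

## Appendix

A result quoted from the main text keeps its number, in parentheses. Auxiliary lemmas are numbered by appendix. In estimates, $c$ and $C$ denote positive constants.

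### A. Linear and Nonlinear Stability

**Lemma A1.** Suppose $\mathcal K$ stabilizes the formation $\mu$. For every large $s$ and every smooth mean-zero $u_0$, equation (4) has a solution with $\sup_t\|u_t\|_s\le C_s\|u_0\|_s$ which converges in $H^s$ to an element of $V_0$.

*Proof.* Take $s>m+4+n/2$ large, and let $\rho^\varepsilon$ start from $\mu+\varepsilon u_0$. By (3), $u^\varepsilon=(\rho^\varepsilon-\mu)/\varepsilon$ is bounded in $H^s$ by $C\|u_0\|_s$. Hence $\partial_tu^\varepsilon=Lu^\varepsilon+O(\varepsilon)$ uniformly.

By Arzelà–Ascoli and interpolation, a subsequence converges in $H^{s-1}$, locally uniformly in time. We may assume that $\zeta^\varepsilon/\varepsilon$ converges too. Divide (3) by $\varepsilon$ and use weak lower semicontinuity of the norm. ∎

The next lemma is a form of the principle of linearized stability for manifolds of equilibria; compare [14].

**Lemma A2.** Let $\mathcal K$ be blind of order $m=2\ell-1$, with $\mathcal K(\mu)=0$ and $-L$ strongly elliptic of order $2\ell$. Let $(\cdot,\cdot)_*$ be the $L^2$ or the $\dot H^{-1}$ inner product on mean-zero functions. If
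$$(Lu,u)_*\le-c\|u\|_*^2\qquad\text{for all smooth mean-zero }u\perp_*V_0,\tag{7}$$
then $\mathcal K$ stabilizes the formation $\mu$.

*Proof.* Fix an integer $s\ge n+3\ell$. With $\rho=\mu+u$, equation (1) reads $\partial_tu=Lu-\nabla\cdot\mathcal R(u)$, where $\mathcal R$ vanishes to second order in $\mathcal J_mu$. For small $\|u\|_s$, the Moser estimates [15, Ch. 13] give
$$\|\mathcal R(u)\|_{s-\ell+1}\le C\|u\|_s\|u\|_{s+\ell}.$$
Gårding's inequality then yields
$$\langle Lu-\nabla\cdot\mathcal R(u),u\rangle_{H^s}\le-c\|u\|_{s+\ell}^2+C\|u\|_s^2.\tag{8}$$
This bound also holds for Fourier–Galerkin approximations. By compactness, small data have a solution in $C([0,1];H^s)\cap L^2(0,1;H^{s+\ell})$ with $\|u_t\|_s\le C\|u_0\|_s$. It is positive and classical.

Now redefine $u$ by $\rho_t(\cdot+\zeta(t))=\mu+u_t$ with $u_t\perp_*V_0$. The implicit function theorem provides $\zeta(t)$ in the orthogonal complement of $\{a:a\cdot\nabla\mu\equiv0\}$. Then
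$$\partial_tu=Lu-\nabla\cdot\mathcal R(u)+\dot\zeta\cdot\nabla(\mu+u).$$
Pairing with $V_0$ gives $|\dot\zeta|\le C\|u\|_s$. The operator $\dot\zeta\cdot\nabla$ is skew in both inner products. By (7), (8), and interpolation,
$$\tfrac{d}{dt}\|u\|_s^2\le-c\|u\|_s^2+C\|u\|_*^2,\qquad \tfrac d{dt}\|u\|_*^2\le-c\|u\|_*^2+C\|u\|_s^3.$$
For large $A$ and small data, $\|u\|_s^2+A\|u\|_*^2$ therefore decays exponentially. The solution stays near a translate of $\mu$, so it can be continued indefinitely. Finally, $\zeta(t)$ converges exponentially and $\|\mathcal K(\rho_t)\|_{L^\infty}\le C\|u_t\|_s$. This proves (3). ∎

### B. Analysis of the Jet-Distance Controller

**Lemma B1.** Let $\mathcal V$ be a finite-dimensional space of smooth functions. Suppose that $v\mapsto\mathcal J_dv(x)$ is injective on $\mathcal V$ for each $x$ in a connected open set. If $u$ is smooth and $\mathcal J_{d+1}u(x)\in\mathcal J_{d+1}\mathcal V(x)$ throughout this set, then $u$ agrees there with an element of $\mathcal V$.

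*Proof.* There is a unique $v_x\in\mathcal V$, smooth in $x$, with $\partial^\alpha u(x)=(\partial^\alpha v_x)(x)$ for $|\alpha|\le d+1$. Differentiate the identities with $|\alpha|\le d$. This shows that $\partial v_x/\partial x_i\in\mathcal V$ has zero $d$-jet at $x$, so it is zero. ∎

**(Proposition 4.)** For real-analytic $\mu$ and suitable $d$, the controller (6) stabilizes the formation $\mu$.

*Proof.* The ring of real-analytic functions on a compact real-analytic manifold is Noetherian [16]. Apply this on $(\mathbb T^n\times O(n))^2$ to the ideal generated by the Taylor coefficients in $z$ of $\mu(x+Rz)-\mu(x'+R'z)$. For large $d$, two rigid copies of $\mu$ with the same $d$-jet at the origin have the same Taylor series, and hence coincide.

The space $V$ is finite-dimensional, consists of analytic functions, and is invariant under lattice shifts. By compactness, we may increase $d$ so that $\mathcal J_d$ is injective on $V$ at every point.

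The rigid copies of $\mu$ form a compact manifold, the quotient of the Euclidean group by the symmetry group of $\mu$. The two properties above say that taking the $(d+1)$-jet at the origin embeds this manifold. Thus $\Sigma_{d+1}$ is a compact submanifold, with tangent space $T_x$ at $\mathcal J_{d+1}\mu(x)$. So $\Psi$ exists, and its invariance makes (6) blind.

Let $Gu(x)$ be the projection of $\mathcal J_{d+1}u(x)$ onto $T_x^\perp$. On $\Sigma_{d+1}$, the gradient of $\Psi$ vanishes and its Hessian is the normal projection. Hence $\mathcal K(\mu)=0$ and $L=\Delta G^*G$.

The operator $G$ is elliptic, since $T_x$ contains no nonzero homogeneous polynomial of degree $d+1$. By Lemma B1, its kernel consists of the periodic elements of $V$, so it equals $V_0$. The elliptic estimate and Rellich's theorem give
$$(Lu,u)_{\dot H^{-1}}=-\|Gu\|_0^2\le-c\|u\|_{\dot H^{-1}}^2$$
for mean-zero $u$ orthogonal to $V_0$ in $\dot H^{-1}$. Lemma A2 applies. ∎

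### C. Analysis of Order-Three Controllers

Here $n\ge2$ and $T_x\subset J^3$. Write $\mathcal Du=(\nabla u,\nabla^2u)$, which takes values in a space of dimension $n+N$. Fix a basis $X_1,\dots,X_N$ of Killing fields, let $X_i^x=X_i(\cdot-x)$, and define
$$w(x)=\bigwedge_{i=1}^N\mathcal D(X_i^x\mu)(x),\qquad Eu=\mathcal Du\wedge w.\tag{9}$$
The coefficients of $E$ are polynomials in $\mathcal J_3\mu(x)$, and $E$ annihilates $V+\mathbb R$.

Given $M\ge2$, let $S_x$ be the space of polynomials $u$ of degree at most $M+2$ with $Eu(y)=O(|y-x|^{M+1})$. Call $x$ *rigid* if $w(x)\ne0$ and $\dim S_x\le N+1$. Both conditions say that some minor is nonzero. Thus there is a polynomial $\Theta$ such that $x$ is rigid exactly when $\Theta(\mathcal J_{M+3}\mu(x))\ne0$.

**Lemma C1.** For some $M$, the polynomial $\Theta$ is not identically zero.

*Proof.* We show that the origin is rigid for $\mu_\varepsilon=\mu_0+\varepsilon g$ with small $\varepsilon\neq0$, where
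$$\mu_0(y)=\tfrac12y\cdot Hy,\qquad H=\operatorname{diag}(1,\dots,n),\qquad g(y)=\sum_{\xi\in\{0,\dots,5\}^n}e^{\xi\cdot y}.$$
For $X=a+\omega(\cdot-y)$, we have
$$\mathcal D(X\mu_0)(y)=(Ha-\omega Hy,\ H\omega-\omega H).\tag{10}$$
For small $\varepsilon$ and $y$, any $u$ therefore determines unique $a(y),\omega(y)$ for which $X\mu_\varepsilon$ matches the gradient and the off-diagonal Hessian of $u$ at $y$. In particular $w\ne0$. The Hessian in (10) has zero diagonal, so $u\in S_0$ means
$$\partial_i^2u=\varepsilon F_i+O(|y|^{M+1}),\qquad F_i=a\cdot\nabla\partial_i^2g+2(\omega e_i)\cdot\nabla\partial_ig.\tag{11}$$
For $\varepsilon\neq0$, this implies
$$\partial_j^2F_i-\partial_i^2F_j=O(|y|^{M-1}).\tag{12}$$

*The limiting condition.* Let $u$ be a polynomial with $\partial_i^2u=0$ for all $i$. Compute $a,\omega$ at $\varepsilon=0$; they are polynomials in $y$. We claim that if the left side of (12) vanishes identically, then $u=X\mu_0+\text{const}$ for one Killing field $X$.

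That left side is $\sum_\xi e^{\xi\cdot y}P_{ij}(y,\xi)$, where $P_{ij}$ is a polynomial of degree at most 5 in $\xi$. Distinct exponentials are independent over the polynomials. Hence $P_{ij}$ vanishes on the grid of values of $\xi$, and so identically. Its part of degree four in $\xi$ is
$$2\xi_i\xi_j\big[\xi_i(b_j\cdot\xi)-\xi_j(b_i\cdot\xi)\big],\qquad b_j:=\partial_ja-\omega e_j.$$
Since $n\ge2$, it follows that $b_j=b\,e_j$ for one scalar polynomial $b(y)$.

The pair (10) equals $\mathcal Du(y)$. Differentiating its first component and comparing with the second gives $Hb_j=(\partial_j\omega)Hy$. The right side is orthogonal to $Hy$, so $b\,y_j=0$ and $b=0$. Thus $Da=\omega$ is skew, and $a$ is a Killing field. Then $\nabla u=\nabla(a\cdot Hy)$, which proves the claim.

*Perturbation.* The polynomials with $\partial_i^2u=0$ for all $i$ form a finite-dimensional space, and the left side of (12) is analytic. We can therefore fix $M$ so that, on this space and at $\varepsilon=0$, (12) implies identical vanishing.

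Suppose $\dim S_0>N+1$ along a sequence of nonzero $\varepsilon\to0$. Choose unit vectors $u_\varepsilon\in S_0$ orthogonal to the $(N+1)$-dimensional space $\{X\mu_0+\text{const}\}$. A limit $u$ satisfies $\partial_i^2u=0$ by (11), and it satisfies (12). By the claim, it lies in the space to which it is orthogonal. This contradicts $|u|=1$. ∎

Fix this $M$. At a point $x$, let $\mathfrak h$ be the space of skew $\omega$ for which $(\omega z)\cdot\nabla$ annihilates $\mathcal J_2\mu(x)$. Let $U$ be their common kernel and $W=U^\perp$. Write the part of the cubic term of $\mathcal J_3\mu(x)$ that is linear in $z_W$ as $z_W\cdot Q(z_U)$.

**Lemma C2.** For large $D$, almost every real trigonometric polynomial $\mu$ of degree at most $D$ has the following properties.

- (G1) If $\mathcal J_3\mu(y)=\mathcal J_3\mu(x)\circ R$ with $R\in O(n)$, then $x=y$ in $\mathbb T^n$ and $R=I$.
- (G2) If $X(x)\ne0$, then $\mathcal J_2(X\mu)(x)\ne0$.
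- (G3) At every point, the values of $Q$ span $W$.
- (G4) For every $X\ne0$ and $c\in\mathbb R$, only countably many points of $\mathbb R^n$ satisfy $X(x)\ne0$, $X\mu(x)=c$, and $\nabla(X\mu)(x)=0$.
- (G5) Some point is rigid.
- (G6) Every critical point is typical.

*Proof.* For large $D$, jets of a fixed order can be prescribed freely at any fixed number of distinct points. To see this, multiply polynomials in the local coordinates $\sin2\pi(x_i-y_i)$ by powers of $\sum_i(1-\cos2\pi(x_i-y'_i))$, where $y'$ ranges over the other points. Together with Lemma C1, this gives (G5).

For the remaining properties we count dimensions. If a failure is described by $p$ parameters and imposes more than $p$ independent conditions on $\mu$, then the failing $\mu$ form a null set.

For (G1) with $x\ne y$, there are $n+N$ parameters and $\dim J^3>\dim J^2=1+n+N$ conditions. With $x=y$ and $R\ne I$, there are $N$ parameters. Diagonalize $R$ over $\mathbb C$, and let $\tilde z$ be a coordinate with eigenvalue different from 1. For each of the $N$ quadratic monomials $f$, at least one of $f$ and $\tilde zf$ is not fixed by $R$. Counting $\tilde z$ itself, there are at least $N+1$ conditions.

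Where $X(x)\neq0$, the jet of $X\mu$ can be prescribed freely. So (G2) involves $n+N$ parameters and $1+n+N$ conditions. A failure of (G4) gives $N+2$ critical points of $X\mu$ with equal values, distinct modulo $\mathbb Z^n$, at which $X\ne0$. This involves $n(N+2)+N$ parameters and $n(N+2)+N+1$ conditions.

For (G3) and (G6), it suffices to show that the failing 3-jets have codimension greater than $n$. For (G6), they form a nowhere dense semialgebraic subset of $\{\nabla\mu=0\}$.

For (G3), let the Hessian have eigenspaces of dimensions $d_i$, and let $p_i$ be the components of the gradient in them. Fixing the multiplicities and the set of vanishing $p_i$ defines a stratum of codimension
$$\sum_i\Big(\frac{d_i(d_i+1)}2-1\Big)+\sum_{p_i=0}d_i.$$
Let $W_i$ be the orthogonal complement of $p_i$ in its eigenspace. Then $\mathfrak h=\bigoplus\mathfrak{so}(W_i)$, and $W$ is the sum of those $W_i$ of dimension at least two. Each such $W_i$ contributes at least $2\dim W_i$ to the codimension.

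Suppose $r=\dim W>0$. Failure of (G3) means that a freely chosen linear map $\operatorname{Sym}^2U\to W$ is not onto. This has codimension at least $\dim\operatorname{Sym}^2U-r+1\ge n-2r+1$. The total is at least $n+1$. ∎

**Lemma C3.** Under (G1) and (G2), the map $\iota(x,R)=\mathcal J_3\mu(x)\circ R^{-1}$ embeds $\mathbb T^n\times O(n)$ in $J^3$. Whenever $\iota$ is an embedding, every smooth family of linear maps $B_x:J^3\to\mathbb R^n$ satisfying (5) arises in (4) from a blind controller of order 3 with $\mathcal K(\mu)=0$.

*Proof.* Injectivity is (G1). Suppose $\mathcal J_3(X\mu)(x)=0$. By (G2), $X=\omega(\cdot-x)$. Then $e^{t\omega}$ fixes $\mathcal J_3\mu(x)$, so $\omega=0$ by (G1). Thus $\iota$ is an injective immersion of a compact manifold.

Near $\Sigma_3$, the nearest-point projection $\pi$ is smooth and equivariant. Write $\pi(P)=\iota(x,R)$ and set
$$\varphi(P)=\chi(P)\,R\,B_x\big((P-\pi(P))\circ R\big).\tag{13}$$
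Here $\chi$ is an invariant cutoff, equal to 1 near $\Sigma_3$ and supported where $\pi$ is smooth and $P(0)>0$. Then $k=\varphi/P(0)$ satisfies (2) and vanishes on $\Sigma_3$. At $\mathcal J_3\mu(x)$, the derivative $D\pi$ is the projection onto $T_x$, so $D\varphi=B_x(I-D\pi)=B_x$. ∎

**Lemma C4.** Under (G1)–(G3), some smooth third-order $B'$ satisfies (5) and makes $\nabla\cdot B'$ strongly elliptic.

*Proof.* Besides (5), we need $\xi\cdot B'_x((\xi\cdot z)^3)>0$ for $\xi\ne0$. It suffices to find such a map at each point $x$. Composing it with the projection onto $T_y^\perp$ extends it to nearby $y$, and a partition of unity preserves both requirements.

Let $\mathcal C$ be the space of homogeneous cubics in $T_x$. By (G2), each $f\in\mathcal C$ results from applying $(\omega z)\cdot\nabla$, with $\omega\in\mathfrak h$, to the cubic term of $\mathcal J_3\mu(x)$. Such an $f$ has no term depending on $z_U$ alone. Its part linear in $z_W$ is
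$$f^{(1)}=(\omega z_W)\cdot Q(z_U),$$
which determines $\omega$ by (G3). Hence there is a linear map $\Lambda$ with $\nabla\Delta f=\Lambda f^{(1)}$ on $\mathcal C$.

On all homogeneous cubics, define
$$B'_xf=\nabla\Delta f-\Lambda f^{(1)}+A\,\nabla_U\Delta_Uf.$$
This vanishes on $\mathcal C$, so it extends to a linear map on $J^3$ that vanishes on $T_x$. For $f=(\xi\cdot z)^3/6$,
$$\xi\cdot B'_xf\ge|\xi|^4-C|\xi|^2|\xi_U|^2+A|\xi_U|^4,$$
which is positive for $\xi\neq0$ when $A$ is large. ∎

**Lemma C5.** Let $\mu$ be real-analytic and satisfy (G4) and (G5). If $u\in H^2(\mathbb T^n)$ and $Eu=0$, then $u\in V_0+\mathbb R$.

*Proof.* The nonrigid points form the zero set $Z\subset\mathbb R^n$ of a nonzero analytic function. Let $x\notin Z$. Since $w(x)\ne0$, the map $(X,c)\mapsto\mathcal J_2(X\mu+c)(x)$ is injective. By dimension, $S_x$ then consists exactly of the Taylor polynomials of the functions $X\mu+c$.

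In particular $(\xi\cdot(y-x))^{M+2}\notin S_x$ for $\xi\ne0$, which says that $E$ is elliptic at $x$. Thus $u$ is smooth off $Z$, and its Taylor polynomial at each such $x$ lies in $S_x$. By Lemma B1, $u=X_\alpha\mu+c_\alpha$ on each of the countably many components of $\mathbb R^n\setminus Z$.

The zero set of a nonzero Killing field is empty or is an affine subspace of codimension at least two. By (G4), two different functions $X_\alpha\mu+c_\alpha$ can agree to first order only on such a subspace and at countably many other points. Since $n\ge2$, almost every line parallel to a coordinate axis avoids all these sets.

Almost every such line also meets $Z$ discretely, and $u$ and $\nabla u$ have continuous representatives on it because $u\in H^2$. So $(X_\alpha,c_\alpha)$ cannot change where the line crosses $Z$. This holds in each coordinate direction, so $u=X\mu+c$ almost everywhere for a single pair $(X,c)$. Periodicity gives $X\mu\in V_0$. ∎

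**(Theorem 5.)** An open and dense set of targets can be stabilized at order 3.

*Proof.* Properties (G1)–(G6) are invariant under scaling of $\mu$. By Lemma C2, the trigonometric polynomial targets that have them are dense. Fix such a $\mu$. We stabilize every target near it.

Since $E$ has no zeroth-order term, $E^*Eu=\nabla\cdot B''u$, where $B''$ is a first-order operator applied to $Eu$. Thus $B''$ has order three and satisfies (5). Put
$$B=B'+\kappa B'',\qquad -L=\nabla\cdot B'+\kappa E^*E.$$
For $\kappa\ge0$ this operator is strongly elliptic. Gårding's inequality gives
$$-\langle Lu,u\rangle\ge c\|u\|_2^2-C\|u\|_0^2+\kappa\|Eu\|_0^2,\tag{14}$$
with $c,C$ independent of $\kappa$.

We claim that for some $\kappa$, we have $-\langle Lu,u\rangle\ge\|u\|_0^2$ whenever $u\perp V_0+\mathbb R$ in $L^2$. Otherwise there are such $u_\kappa$, $\kappa\to\infty$, with $\|u_\kappa\|_0=1$ and $-\langle Lu_\kappa,u_\kappa\rangle<1$. By (14), they are bounded in $H^2$ and $Eu_\kappa\to0$. A subsequence converges weakly in $H^2$ and strongly in $L^2$ to a nonzero element of $\ker E$ orthogonal to $V_0+\mathbb R$. This contradicts Lemma C5.

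Fix this $\kappa$. Combine the claim with (14), and split off the $V_0$ component of $u$, which $L$ annihilates. For all mean-zero $u$, we obtain
$$-\langle Lu,u\rangle\ge c\|u\|_2^2-C\sum_i\langle u,\partial_i\mu\rangle^2.\tag{15}$$

Let $\tilde\mu$ be a target close to $\mu$ in $C^5$. Its map $\tilde\iota$ is still an embedding. Let $\tilde B_x$ be $B_x$ composed with the projection onto $\tilde T_x^\perp$. Then $\tilde B$ satisfies (5) for $\tilde\mu$, and its coefficients are $C^1$-close to those of $B$. Strong ellipticity persists, and integration by parts gives
$$|\langle(\tilde L-L)u,u\rangle|\le o(1)\|u\|_2^2.$$
Thus (15) holds for $\tilde L$ and $\tilde\mu$, with different constants. Lemmas C3 and A2 finish the proof. ∎

### D. Lower Bounds

Let $L$ have order at most three. Write its third- and second-order parts as $\sigma(x,\partial)$ and $\tau(x,\partial)$, and put
$$\beta=\tfrac12\sum_i\partial_{x_i}\partial_{\xi_i}\sigma-\tau.$$
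The following is a necessary condition of Mizohata type [12].

**Lemma D1.** Suppose the bound in Lemma A1 holds for some $s>0$. There is a constant $C_s'$ such that every solution of $\dot x=\nabla_\xi\sigma$, $\dot\xi=-\nabla_x\sigma$ on an interval $[0,T]$, with $\xi\ne0$, satisfies
$$\Big(\frac{|\xi(T)|}{|\xi(0)|}\Big)^{s}\exp\int_0^T\beta(x,\xi)\,d\theta\le C_s'.\tag{16}$$

*Proof.* We use the semiclassical Weyl calculus on the torus [17, Chs. 4–5], and write $\psi^w$ for the quantization of $\psi$. The Weyl symbol of $h^3L$ is $-i\sigma+h\beta+O(h^2)$. Choose a smooth $\psi(\theta,x,\xi)$, compactly supported near the trajectory, which solves
$$\partial_\theta\psi+\nabla_\xi\sigma\cdot\nabla_x\psi-\nabla_x\sigma\cdot\nabla_\xi\psi+2\beta\psi=0.$$
Take terminal data with $0\le\psi(T,\cdot)\le|\xi|^{2s}$ and equality at $(x(T),\xi(T))$. Then
$$\psi(0,x(0),\xi(0))=|\xi(T)|^{2s}\exp\Big(2\int_0^T\beta\,d\theta\Big).$$

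Let $u_0=\chi(x)e^{i\xi(0)\cdot x/h}$ minus its mean, which is $O(h^\infty)$. Here $\chi$ is smooth, supported near $x(0)$, and $\|\chi\|_0=1$. Apply Lemma A1 to the real and imaginary parts. This gives a solution with $h^s\|u_t\|_s\le C|\xi(0)|^s+o(1)$, where $C$ depends only on $s$ and $L$.

Set $t=h^2\theta$. By the composition formula and the equation for $\psi$, the derivative $\frac d{d\theta}\langle\psi^wu,u\rangle$ is the quadratic form of an operator with symbol $O(h)$. Up to $O(h^\infty)$, that symbol has compact support in $\{\xi\neq0\}$. The derivative is therefore $O(h^{2s+1})\|u\|_s^2=O(h)$.

At $\theta=T$, the $L^2$ operator norm estimate [17, Thm. 5.1] bounds $\langle\psi^wu,u\rangle$ by $(C+o(1))h^{2s}\|u\|_s^2$, with $C$ independent of $\psi$. At $\theta=0$, the same quantity tends to $\int\psi(0,x,\xi(0))|\chi|^2dx$. Let $h\to0$, and then shrink the support of $\chi$. ∎

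**(Theorem 7.)** A target with two typical critical points cannot be stabilized at order 2 or less.

*Proof.* Suppose a stabilizing controller exists. We may regard it as having order 2. Put a typical critical point at $x=0$, with Hessian $\operatorname{diag}(\lambda_i^0)$. Let $(c_{jl})=\Gamma^{-1}$ and $A_j(\xi)=\sum_lc_{jl}\xi_l^2$.

(1) **Form of the linearized flux.** A 2-jet near $\mathcal J_2\mu(0)$ has value $r$, Hessian $R\operatorname{diag}(\lambda)R^T$, and gradient $Rq$. Here $R$ is near $I$, and $(r,q,\lambda,R)$ depend smoothly on the jet. Applying (2) to $R$ and to the coordinate reflections gives
$$\varphi=\sum_iq_i\,f_i(r,q,\lambda)\,Re_i,$$
where each $f_i$ is smooth and even in every $q_l$.

Along the target, $q_i(x)=\lambda_i^0x_i+O(|x|^2)$ is nonzero on a dense set near 0. Since $\varphi$ vanishes along the target, so does each $f_i$. Differentiating in $x_j$ gives
$$\sum_l\partial_{\lambda_l}f_i\,\partial_j\lambda_l=-\partial_rf_i\,\partial_j\mu-\sum_l\partial_{q_l}f_i\,\partial_jq_l.$$
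By evenness, $\partial_{q_l}f_i$ is a smooth multiple of $q_l$. The right side is thus a constant times $x_j$, plus $O(|x|^2)$. Since $\partial_j\lambda_l(0)=\Gamma_{lj}$, there are constants $b_{ij}$ such that
$$\lambda_i^0\,\partial_{\lambda_l}f_i=-\sum_jb_{ij}c_{jl}x_j+O(|x|^2).$$

A perturbation $u$ of the density changes $\lambda_l$ to first order by $\partial_l^2u+O(|x|)\nabla^2u$. It changes $q_l$ by $O(1)\nabla u+O(|x|)\nabla^2u$. Because $f_i=0$ on the target, only the variation of $f_i$ contributes to $B$. Hence
$$(Bu)_i=-x_i\sum_jb_{ij}x_jA_j(\partial)u+O(|x|^3)\nabla^2u+O(|x|^2)\nabla u+O(|x|)u,\tag{17}$$
with smooth coefficients.

(2) **The leading term vanishes.** By (17), for bounded $\xi$ we have $\sigma=\sigma_0+O(|x|^3)$ and $\beta=\beta_0+O(|x|^2)$, where
$$\sigma_0=\sum_{i,j}b_{ij}\,x_i\xi_i\,x_jA_j(\xi)$$
and $\beta_0$ is linear in $x$ and quadratic in $\xi$. Replace $x$ by $\varepsilon x$ and $\theta$ by $\theta/\varepsilon$, and let $\varepsilon\to0$. By continuous dependence for ODEs, (16) holds for $(\sigma_0,\beta_0)$, for every large $s$.

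Let $j\ne l$. On the plane $x=ye_j$, $\xi=\eta e_l$, every product $x_i\xi_i$ vanishes. This plane is invariant under the flow of $\sigma_0$, and on it
$$\dot y=b_{jj}c_{jl}\,y^2\eta^2,\qquad\dot\eta=-b_{lj}c_{jl}\,y\eta^3,\qquad\beta_0=\beta_*\,y\eta^2$$
for a constant $\beta_*$.

Take $y,\eta\ne0$ and introduce the time $\vartheta$ with $d\vartheta=|y|\eta^2d\theta$. Then $y$ and $\eta$ are exponentials in $\vartheta$, and each finite $\vartheta$-interval corresponds to a finite $\theta$-interval. The left side of (16) equals
$$\exp\big(\operatorname{sgn}(y)\,(\beta_*-s\,b_{lj}c_{jl})\,\vartheta\big).$$
This is bounded for all $\vartheta>0$ and both signs of $y$ only if $\beta_*=s\,b_{lj}c_{jl}$. Using two values of $s$ and $c_{jl}\ne0$, we get $b_{lj}=0$.

Now $\sigma_0=\sum_ib_{ii}x_i^2\xi_iA_i(\xi)$. The plane $x=ye_l$, $\xi=\eta e_l$ is invariant, with
$$\dot y=3b_{ll}c_{ll}\,y^2\eta^2,\qquad\dot\eta=-2b_{ll}c_{ll}\,y\eta^3.$$
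The same argument gives $b_{ll}=0$.

(3) **Critical points cannot realign.** With all $b_{ij}=0$, (17) shows that $u=O(|x|^2)$ implies $Lu=O(|x|^2)$. Thus the 1-jet at 0 of a solution of (4) obeys a closed linear ODE. Since $LV_0=0$, the 1-jets of elements of $V_0$ are equilibria of that ODE.

This holds at both typical critical points $x',x''$. Choose a smooth mean-zero $u_0$ equal to $\partial_1\mu$ near $x'$ and to 0 near $x''$. Its 1-jets at these points remain constant in time. By Lemma A1, the solution converges to some $a\cdot\nabla\mu$. Therefore
$$\nabla^2\mu(x')a=\nabla^2\mu(x')e_1,\qquad\nabla^2\mu(x'')a=0.$$
Both Hessians are invertible, so $a=e_1$ and $a=0$, a contradiction. ∎

**(Corollary 8.)** For $n\ge2$, $\operatorname{ord}(\mu)=3$ on an open and dense set.

*Proof.* Property (G6) is open in $C^3$, and it is dense by Lemma C2. Under (G6), a maximum and a minimum of $\mu$ are two typical critical points. Intersect this set of targets with that of Theorem 5, and apply Theorem 7. ∎

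**(Proposition 9.)** The minimum order is finite but unbounded on trigonometric polynomial targets, and infinite for some smooth target.

*Proof.* Fix $m$, and let $g(y)=(y_1\cdots y_n)^{m+1}$, of degree $b=n(m+1)$. Suppose there are points $x^0,\dots,x^b$ and constants $r,\varepsilon>0$ with
$$\mu(x^i+y)=r+i\varepsilon g(y)+O(|y|^{b+m+1}),\qquad i=0,\dots,b.\tag{18}$$
We show that $\operatorname{ord}(\mu)>m$.

Let $\varphi$ be the flux of a stabilizing controller of order $m$. Since $\mathcal J_mg(y)=O(|y|)$, Taylor's theorem gives
$$\varphi\big(r+t\varepsilon\mathcal J_mg(y)\big)=\sum_{l=0}^bt^l\alpha_l(y)+O(|y|^{b+1}),\qquad0\le t\le b,$$
where $\alpha_1(y)=\varepsilon D\varphi(r)\mathcal J_mg(y)$. By (18) and $\mathcal K(\mu)=0$, the left side is $O(|y|^{b+1})$ at $t=0,\dots,b$. Inverting the Vandermonde matrix gives $\alpha_1=O(|y|^{b+1})$.

The derivatives of $g$ of order at most $m$ are linearly independent polynomials of degree at most $b$. Hence $D\varphi(r)=0$. By (18) with $i=0$, we get $B_{x^0+y}=O(|y|^2)$, so $Lu(x^0)=0$ for every $u$. Thus (4) conserves $u_t(x^0)$, while every element of $V_0$ vanishes at $x^0$. Any mean-zero $u_0$ with $u_0(x^0)\ne0$ contradicts Lemma A1.

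To realize (18), interpolate the required jets of $ig$ by a trigonometric polynomial $f$, as in Lemma C2, and normalize $1+\varepsilon f$ for small $\varepsilon$. This target has finite order by Proposition 4.

For the last assertion, choose smooth interpolants $f_m$ whose supports and interpolation points lie in pairwise disjoint balls. Normalize $1+\sum_m\varepsilon_mf_m$, with $\varepsilon_m>0$ decreasing fast enough that this function is smooth and positive. It satisfies (18) for every $m$. ∎
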